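\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eig}{eig}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Minimax Observing Rate for Configuration Selection\\ in Kronecker Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To complete a matrix as a Kronecker product, one must first find the dimensions of the two factors, called the configuration. Cai, Chen and Xiao proved that this is possible for a matrix with $N$ entries when both factors have at least $N^{1/4+\delta}$ entries, $0<\delta<1/4$. For bounded incoherence and constant signal-to-noise ratio, they require an observing rate much larger than $\psi^{-4}N^{-2\delta}\log N$, where $\psi^2$ is the representation gap. We show that for square matrices of dyadic size the necessary and sufficient rate, up to constant factors, is
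\[
N^{-1/2}+\psi^{-2}N^{-5/8-\delta/2}\sqrt{\log\log N}.
\]
This follows from upper and lower bounds for general dimensions, noise levels and much larger candidate sets. The upper bound is attained in polynomial time, without knowing the noise level, by a ridge-regularized ratio of bilinear statistics. We also analyze a tuning-free criterion that covers all nontrivial configurations and higher Kronecker ranks. With a penalty, it selects the configuration and the rank jointly.
\end{abstract}

\section{Introduction}

A large matrix can be recovered from a small fraction of its entries if it has few degrees of freedom. Low rank is the best understood structure of this kind \citep{CR09,KMO10}. A more flexible choice, natural for images and other data with repeated local patterns, is a short sum of Kronecker products. Once the dimensions of the factors are fixed, a permutation of the entries turns such a sum into a low rank matrix \citep{VP93}, and the usual completion methods apply. What is specific to the Kronecker model is that these dimensions, the \emph{configuration}, have to be learned from the data.

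This problem was posed by \citet{CCX19}. Consider a single Kronecker product with $N$ entries, Frobenius norm $\lambda$ and incoherence $\mu$. Let $\sigma$ be the noise level and $\tau$ the probability of observing an entry. Let the representation gap $\psi^2$ be the fraction of the signal energy missed by the best wrong configuration. Their main result (Theorem~2 there) shows that maximizing the spectral norm of the rearranged data is consistent, provided that every candidate has two factors with at least $N^{1/4+\delta}$ entries and
\begin{equation}\label{eq:old}
\tau\gg \frac{\mu^4+(\sigma/\lambda)^2\log N}{\psi^4N^{2\delta}}+\frac{\log N}{N^{2\delta}},\qquad 0<\delta<1/4 .
\end{equation}
For a fully observed matrix, \citet{CCX22} analyze an information criterion. It needs no incoherence, and requires $(\lambda/\sigma)^2\gg\psi^{-4}N^{-1/2}+\psi^{-2}m_0^{-1}$, where $m_0$ is the number of entries of the smaller true factor. We know of no sharper guarantee and of no lower bound for either problem.

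In this article we determine how much data the problem needs. Let the candidate set $\cC$ consist of the configurations whose factors both have at least $m_*$ entries, where $m_*$ may be as small as a power of $\log N$. For bounded $\mu$, we give a polynomial time procedure that succeeds when
\begin{equation}\label{eq:new}
\tau\gtrsim\frac{1+\sigma^2/\lambda^2}{\sqrt N}\left(1+\frac1{\psi^2}\sqrt{\frac{\log|\cC|}{m_*}}\right).
\end{equation}
We also prove a lower bound. For square dyadic matrices, $m_*$ a power of $N$, $\psi\le1/30$ and bounded $\lambda/\sigma$, it matches \eqref{eq:new} up to a constant, including the factor $\sqrt{\log|\cC|}$. In particular, the gap has no effect on the rate until $\psi^2$ falls to about $m_*^{-1/2}$, well below the values that \eqref{eq:old} permits. When $\mu$ and $\lambda/\sigma$ are bounded, \eqref{eq:new} improves the known condition for $\tau=1$ as well. A second, simpler criterion needs no tuning and no restriction on the candidates. It also addresses the joint selection of configuration and rank, which \citet{CCX19} left open.

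Several ingredients are borrowed. The scale $N^{-1/2}$ is known to govern estimation of the short singular vectors of a long matrix of \emph{known} shape; see \citet{MS18} and \citet{CLCPC21}, and \citet{SZ24} for weak recovery without logarithmic factors. Our simpler criterion uses the corrected Gram matrix and the noise variance estimate found in \citet{Lou14} and \citet{CKR17}. Asymmetry and random splitting are used to remove the bias of eigenvalues by \citet{CCF21}, \citet{BCN23} and \citet{BCLQ26}. We split Gaussian noise by data fission \citep{LDWR25,NDGW24}, and the sampling mask as in \citet{CLMW11}. Our initialization follows the use of Grothendieck's inequality by \citet{GV16}, and the lower bound uses the second moment method for spiked models \citep{PWBM18}. The new point is that configurations can be compared far more accurately than any one of them can be fitted, because the leading fluctuation of our criterion is the same for all of them.

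Section~\ref{sec:model} sets up the model and Section~\ref{sec:method} describes the two criteria. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:conc} lists what remains open. All proofs are in the Appendix.

\textbf{Notation:} We write $\|\cdot\|_F$, $\|\cdot\|_S$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral and entrywise maximum norms, $\|\cdot\|$ for the Euclidean norm, and $\ip{M}{T}=\tr(M^TT)$. The eigenvalues of a symmetric matrix are $\eig_1\ge\eig_2\ge\cdots$, and $\diag(\cdot)$ sets the off-diagonal entries to zero. The letter $C$ denotes an absolute constant that may change between occurrences, while $C_0,C_1,C_2$ are fixed absolute constants. We put $\ell=\log N$ and assume throughout that $N$ exceeds an absolute constant.

\section{The Kronecker Completion Model}\label{sec:model}

\subsection{Observations and configurations}

Let $X\in\R^{P\times Q}$, $N=PQ$, and
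\[
Y=X+\frac{\sigma}{\sqrt N}E,
\]
where $E$ has independent standard normal entries. Each index belongs to the set $\Omega$ with probability $\tau$, independently of everything else. We observe $\Omega$ and the matrix $P_\Omega Y$, which equals $Y$ on $\Omega$ and zero elsewhere.

A configuration is a pair $c=(p,q)$ with $p\mid P$ and $q\mid Q$. Put
\[
p^*=P/p,\qquad q^*=Q/q,\qquad m_c=pq\wedge p^*q^*,\qquad d_c=N/m_c .
\]
For $2\le m_*\le\sqrt N$ the candidate set is $\cC=\{c:m_c\ge m_*\}$. The choice $m_*=N^{1/4+\delta}$ gives the set $\cC_\delta$ of \citet{CCX19}. The choice $m_*=2$ excludes only the products with a scalar factor.

\subsection{Rearrangement and the representation gap}

Cut a $P\times Q$ matrix into $pq$ blocks of size $p^*\times q^*$, write each block as one row, and transpose the result if $pq>p^*q^*$. We denote this operation by $\cR_c$. It permutes the entries and always returns an $m_c\times d_c$ matrix with $m_c\le d_c$. If $A$ is $p\times q$, then $\cR_c[A\otimes B]$ is the outer product of the two vectorized factors. The K-rank of $X$ under $c$ is the rank of $\cR_c[X]$, and
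\[
e_r(c)=\min_{\operatorname{rank}(T)\le r}\|\cR_c[X]-T\|_F^2
\]
is the squared distance from $X$ to the matrices of K-rank at most $r$. If $X$ has K-rank one under $c_0$, its representation gap is
\[
\psi^2=\min_{c\in\cC\setminus\{c_0\}}e_1(c)/\|X\|_F^2 .
\]
This agrees with the definition of \citet{CCX19}.

\section{Methodology}\label{sec:method}

\subsection{The residual criterion}

Let $Z=\tau^{-1}\cR_c[P_\Omega Y]$. Sampling inflates the diagonal of $ZZ^T$ by an amount that depends on $c$, so spectral norms are hard to compare across configurations. We correct the diagonal and average the trailing eigenvalues:
\begin{equation}\label{eq:S}
\hat G_c=ZZ^T-(1-\tau)\diag(ZZ^T),\qquad
S_r(c)=\frac{m_c}{m_c-r}\sum_{i>r}\eig_i(\hat G_c),\quad 1\le r\le m_c/2 .
\end{equation}
With $M=\cR_c[X]$ we have $\E\hat G_c=MM^T+(\sigma^2/m_c)I$. Thus $S_r(c)$ estimates $\sigma^2$ when $e_r(c)=0$, and something larger otherwise. The residual criterion selects the minimizer of $S_r$ over $\cC$.

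\subsection{The ratio criterion}

The optimal procedure rests on an elementary fact. If $M=\cR_c[X]$ and $M^Tu\ne0$, then
\begin{equation}\label{eq:ratio}
\frac{\|MM^Tu\|^2}{\|M^Tu\|^2}\le\|X\|_F^2-e_1(c),
\end{equation}
and equality holds for \emph{every} such $u$ when $M$ has rank one. (The left side is the trace of a rank-one Nystr\"om approximation of $MM^T$.) So we do not need an accurate singular vector. Under the true configuration a constant correlation is enough, and under a wrong one the direction of $u$ does not matter.

Algorithm~\ref{alg} replaces each occurrence of $M$ in \eqref{eq:ratio} by a separate copy of the data. It adds a ridge to the denominator, which both stabilizes the ratio and penalizes unbalanced configurations. It uses an upper bound $\mu$ on the incoherence and an upper bound $\nu$ on the scale of the entries; see Assumption~\ref{a:signal}. For an error level $\alpha\in[N^{-2},1)$, set
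\begin{equation}\label{eq:tuning}
\omega=\frac{\nu^2\ell^3}{\tau\sqrt N},\qquad L=\log\frac{2|\cC|}{\alpha},\qquad
\rho_c=C_1\frac{\nu^2}{\tau}\sqrt{\frac{L}{Nm_c}} .
\end{equation}

\begin{algorithm}[ht]
\caption{Configuration selection by the ratio criterion}\label{alg}
\begin{enumerate}
\item Put $\hat\sigma^2=\min_{c\in\cC}S_1(c)$ and $\sigma_0^2=\ell\omega\,\big(\lfloor\hat\sigma^2/(\ell\omega)\rfloor-1\big)_+$.
\item Let $\tau_1=1-(1-\tau)^{1/6}$. For each index in $\Omega$, draw six independent Bernoulli$(\tau_1)$ variables conditioned not to be all zero, and put the index in $\Omega_k$ if the $k$-th equals one. Draw independent standard Gaussian $P\times Q$ matrices $U_1,\dots,U_6$, with average $\bar U$. Set
\[
Y_k=\tau_1^{-1}P_{\Omega_k}\Big[Y+\sigma_0\sqrt{6/N}\,(U_k-\bar U)\Big],\qquad k=1,\dots,6 .
\]
\item For each $c\in\cC$, write $Z_k=\cR_c[Y_k]$ and do the following.
\begin{enumerate}
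\item Let $\hat V$ maximize $\ip{V}{Z_5Z_6^T}$ over $\mathcal V=\{V\succeq0:\tr V=1,\ \max_iV_{ii}\le\mu^2/m_c\}$. Let $u$ be a leading eigenvector of $\hat V$, scaled so that $\|u\|^2=\eig_1(\hat V)$.
\item Compute
\[
\hat a=\ip{Z_1^Tu}{Z_2^Tu},\qquad \hat b=\ip{Z_3Z_1^Tu}{Z_4Z_2^Tu},\qquad F(c)=\frac{\hat b}{\hat a+\rho_c},
\]
with $F(c)=-\infty$ if the denominator is not positive.
\end{enumerate}
\item Return a maximizer $\hat c$ of $F$ over $\cC$.
\end{enumerate}
\end{algorithm}

The main cost is one eigendecomposition and one semidefinite program of size $m_c\le\sqrt N$ for each candidate.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

\begin{assump}[\textbf{Signal}]\label{a:signal}
$X=\lambda A\otimes B$ with configuration $c_0\in\cC$, $\lambda>0$ and $\|A\|_F=\|B\|_F=1$. In each factor, the largest absolute entry is at most $\mu$ times the root mean square of the entries. Moreover $\nu^2\ge\lambda^2\mu^4+\sigma^2$.
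\end{assump}

Assumption~\ref{a:signal} implies
\begin{equation}\label{eq:nu}
N\|X\|_{\max}^2+\sigma^2\le\nu^2 ,
\end{equation}
and this is all that the residual criterion needs from the signal. The next two assumptions concern only the ratio criterion.

\begin{assump}[\textbf{Candidate set}]\label{a:cand}
$m_*\ge\mu^4\ell^{20}$.
\end{assump}

This holds in the setting of \citet{CCX19}, where $m_*=N^{1/4+\delta}$ and $\mu^4=o(N^{2\delta})$. We have not optimized the power of $\ell$.

\begin{assump}[\textbf{Observing rate}]\label{a:rate}
$\tau\ge C_2\,\mu^2\nu^2/(\lambda^2\sqrt N)$.
\end{assump}

Here $C_2$, like $C_1$ in \eqref{eq:tuning}, is a sufficiently large absolute constant.

\subsection{Properties of the residual criterion}

\begin{thm}[\textbf{Residual criterion}]\label{thm:res}
Let $m_*\ge2$ and $\tau\ge N^{-1/2}$, and let $X$ be any matrix satisfying \eqref{eq:nu}. With probability at least $1-N^{-3}$, for all $c\in\cC$ and $1\le r\le m_c/2$,
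\begin{equation}\label{eq:sandwich}
\tfrac12e_r(c)-C_0r\omega\le S_r(c)-\sigma^2\le3e_r(c)+C_0r\omega .
\end{equation}
On this event, the following hold if $X$ has K-rank $r_0$ under $c_0\in\cC$, with $1\le r_0\le m_*/2$.
\begin{enumerate}
\item[(i)] If $e_{r_0}(c)>4C_0r_0\omega$ for all $c\neq c_0$, then $c_0$ is the unique minimizer of $S_{r_0}$.
\item[(ii)] If $\kappa>C_0\omega$, and $e_r(c)\ge4r_0^2\kappa$ for all $(c,r)\ne(c_0,r_0)$ with $r\le r_0$, then $(c_0,r_0)$ is the unique minimizer of $S_r(c)+\kappa r^2$.
\end{enumerate}
Part (i) remains true if $\tau$ is replaced by $|\Omega|/N$ in computing $S_r$.
\end{thm}

\textbf{Remark:} For $r_0=1$, part (i) gives consistency with no tuning parameter whenever
\[
\tau\ge C\,\frac{(\mu^4+\sigma^2/\lambda^2)\log^3N}{\psi^2\sqrt N}.
\]
Up to logarithms, this is weaker than \eqref{eq:old} by the factor $N^{1/2-2\delta}/\psi^2$. So part (i) covers every case of Theorem~2 of \citet{CCX19}, with a smaller error probability.

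\subsection{Properties of the ratio criterion}

\begin{thm}[\textbf{Gap in the ratio criterion}]\label{thm:gap}
Under Assumptions~\ref{a:signal}--\ref{a:rate}, with probability at least $1-\alpha$ there is a number $\theta$ such that
\[
F(c_0)\ge\theta-24\rho_{c_0}\qquad\text{and}\qquad F(c)\le\theta-\tfrac16e_1(c)\quad\text{for all }c\in\cC .
\]
\end{thm}

The number $\theta$ is close to $\lambda^2$. Its random fluctuation can be much larger than $\rho_{c_0}$, but it does not affect the comparison. Since $e_1(c)\ge\lambda^2\psi^2$ for $c\ne c_0$, our main upper bound follows at once.

\begin{thm}[\textbf{Consistency}]\label{thm:main}
Under Assumptions~\ref{a:signal} and \ref{a:cand}, Algorithm~\ref{alg} returns $c_0$ with probability at least $1-\alpha$ if
\[
\tau\ge\frac{\nu^2}{\lambda^2\sqrt N}\left(C_2\mu^2+\frac{144\,C_1}{\psi^2}\sqrt{\frac{\log(2|\cC|/\alpha)}{m_{c_0}}}\right).
\]
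\end{thm}

\textbf{Remark:} The algorithm is not given $\lambda$, $\sigma$, $\psi$ or $m_{c_0}$. The condition allows $\tau m_{c_0}\to0$. In that case almost all columns of $\cR_{c_0}[P_\Omega Y]$ are empty, so the configuration is identified although almost no entry of $X$ can be recovered.

\subsection{Lower bound and the minimax rate}

Let $\Theta(\lambda_0,\psi_0)$ be the set of signals $X=\lambda A\otimes B$ as in Assumption~\ref{a:signal}, with $\mu=3$, $\lambda_0/2\le\lambda\le2\lambda_0$ and $\psi\ge\psi_0>0$. Each has a unique configuration in $\cC$. The lower bound uses the configurations on the edge of the candidate set,
\[
\cB=\{(p,q)\in\cC:\ pq<2m_*,\ p^*\ge8,\ q^*\ge8\}.
\]

\begin{thm}[\textbf{Lower bound}]\label{thm:lower}
Let $m_*\ge2$, $|\cB|\ge2$, $\sigma\ge0$ and $0<\psi_0\le1/30$. Suppose that
\begin{equation}\label{eq:lower}
\tau\sqrt N\le\frac12\Big(1\vee\frac{\sigma^2}{\lambda_0^2}\Big)
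\qquad\text{or}\qquad
\tau\sqrt N\le\frac{\sigma^2}{320\,\lambda_0^2\psi_0^2}\sqrt{\frac{\log|\cB|}{m_*}} .
\end{equation}
Then every selector, even a randomized one that knows $\sigma,\tau,\lambda_0,\psi_0$, is correct with probability at most $|\cB|^{-1/4}+N^{-1}$ for some $X\in\Theta(\lambda_0,\psi_0)$.
\end{thm}

\begin{cor}[\textbf{Minimax observing rate}]\label{cor}
Let $P=Q=2^k\to\infty$, let $m_*=N^{\beta}$ with fixed $0<\beta<1/2$, and let $0<\psi_0\le1/30$. The parameters $\lambda_0,\sigma,\psi_0$ may depend on $N$. Assume either that $\lambda_0/\sigma$ is bounded or that $\psi_0^4\ge(\log\log N)/m_*$. Put
\[
\tau^*=\frac{1+\sigma^2/\lambda_0^2}{\sqrt N}\left(1+\frac1{\psi_0^2}\sqrt{\frac{\log\log N}{m_*}}\right).
\]
There is a constant $C'$ with the following properties. If $\tau\ge C'\tau^*$, the worst-case error probability of Algorithm~\ref{alg} over $\Theta(\lambda_0,\psi_0)$ tends to zero. If $\tau\le\tau^*/C'$, the worst-case error probability of every selector tends to one.
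\end{cor}

Indeed, $|\cC|\le(k+1)^2$ and, for large $k$, $|\cB|=\lceil2\beta k\rceil+1$. Both have logarithms of order $\log\log N$. It remains to apply Theorem~\ref{thm:lower}, and Theorem~\ref{thm:main} with $\mu=3$, $\nu^2=324\lambda_0^2+\sigma^2$ and $\alpha=1/\ell$.

\textbf{Remark:} The choice $\beta=1/4+\delta$ gives the rate in the abstract. Condition \eqref{eq:old} forces $\psi^4\gg N^{-2\delta}\gg(\log\log N)/m_*$. For gaps of that size the minimax rate is $(1+\sigma^2/\lambda_0^2)/\sqrt N$ at every noise level, with no dependence on $\psi_0$ or $\delta$.

\textbf{Remark:} Suppose $m_*$ is at most a power of $\log N$, $|\cB|\ge2$ and $\lambda_0/\sigma$ is bounded. Then Theorems~\ref{thm:res} and \ref{thm:lower} match up to a power of $\log N$. This covers the candidate sets that Assumption~\ref{a:cand} leaves out.

\section{Conclusion}\label{sec:conc}

We have found the minimax observing rate for selecting the configuration of an incoherent Kronecker product, together with a polynomial time procedure that attains it. Three questions remain. The dependence on a growing $\mu$ is probably not optimal. When $\lambda/\sigma\to\infty$ and $\psi^4\ll(\log|\cC|)/m_*$ at the same time, our two bounds do not match. For K-rank above one we have only Theorem~\ref{thm:res}, and a sharp result would need a block version of the ratio criterion.

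\newpage
\appendix
\centerline{\bf\Large Appendix}
\bigskip

Put $s^2=\nu^2/(\tau N)$, so that $\omega=s^2\sqrt N\ell^3$. When $c$ is fixed we write $m=m_c$ and $d=d_c$; note that $m\le\sqrt N\le d$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $CN^{-10}$. Each proof intersects at most $CN^2$ such events.

\section{Proof of Theorem~\ref{thm:res}}

We use two known inequalities. The first is Theorem~4 of \citet{Ada08}, specialized to linear functionals.

\begin{lem}\label{lem:ada}
Let $\Delta$ be a matrix with independent centered entries, and suppose that $\|\Delta\|_{\max}$ has subexponential norm at most $Cs\sqrt{\ell/\tau}$. Let $\mathcal T$ be a bounded set of matrices and $f=\sup_{T\in\mathcal T}|\ip{\Delta}{T}|$. For $1\le t\le10\ell$, with probability at least $1-4e^{-t}$,
\[
f\le2\E f+C\sqrt t\,\sup_{T\in\mathcal T}\big(\Var\ip{\Delta}{T}\big)^{1/2}+Cs\ell^{3/2}\tau^{-1/2}\sup_{T\in\mathcal T}\|T\|_{\max}.
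\]
\end{lem}

The second is Theorem~A.1 of \citet{CGT12}, combined with symmetrization.

\begin{lem}\label{lem:ros}
For independent centered self-adjoint $m\times m$ matrices $H_j$ and $k\ge2\vee2\log m$,
\[
\Big(\E\Big\|\sum_jH_j\Big\|_S^k\Big)^{1/k}\le C\sqrt k\,\Big\|\sum_j\E H_j^2\Big\|_S^{1/2}+Ck\Big(\E\max_j\|H_j\|_S^k\Big)^{1/k}.
\]
\end{lem}

Fix $c$ and $r$, and put $M=\cR_c[X]$ and $\Delta=Z-M$. The entries of $\Delta$ are independent and centered, with variance at most $s^2$. Also $\|\Delta\|_{\max}\le s\tau^{-1/2}(1+\|E\|_{\max})$, so Lemma~\ref{lem:ada} applies. Define the centered matrix $H$ by
\[
\hat G_c=MM^T+M\Delta^T+\Delta M^T+(\sigma^2/m)I+H .
\]

\emph{The quadratic term.} We show that w.o.p.
\begin{equation}\label{eq:H}
\|H\|_S+|\tr H|\le C\omega .
\end{equation}
The entry $H_{ii}$ is the centered version of $\sum_j(\tau Z_{ij}^2-2M_{ij}Z_{ij})$. The summands are independent, with subexponential norm at most $Cs^2$. Bernstein's inequality bounds $|\tr H|$ and each $|H_{ii}|$ by $Cs^2\sqrt{N\ell}$.

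The off-diagonal part of $H$ is $\sum_jH_j$, where $H_j=\Delta_{\cdot j}\Delta_{\cdot j}^T-\diag(\Delta_{\cdot j}\Delta_{\cdot j}^T)$. The matrix $\sum_j\E H_j^2$ is diagonal, with entries at most $Ns^4$. By \eqref{eq:nu},
\begin{equation}\label{eq:mgf}
\E\exp\{\tau Z_{ij}^2/(Cs^2)\}\le1+\tau .
\end{equation}
Hence $\|Z_{\cdot j}\|^2\le Cs^2(m+t/\tau)$ with probability at least $1-e^{-t}$, for every $t>0$. Moreover $\|H_j\|_S\le\|\Delta_{\cdot j}\|^2\le2\|Z_{\cdot j}\|^2+2ms^2$. For $k=10\ell$ this gives $(\E\max_j\|H_j\|_S^k)^{1/k}\le Cs^2\sqrt N\ell$. Lemma~\ref{lem:ros} and Markov's inequality now yield \eqref{eq:H}.

\emph{The linear term.} For a fixed matrix $T$ with $d$ rows, apply Lemma~\ref{lem:ada} to $\{UT^T:\|U\|_F\le1\}$. Since $\tau^{-1/2}\le N^{1/4}$, w.o.p.
\[
\|\Delta T\|_F\le Cs\big(\sqrt m+\sqrt\ell+\ell^{3/2}N^{1/4}\big)\|T\|_F\le C\sqrt\omega\,\|T\|_F .
\]
In the same way, $|\ip{\Delta}{T}|\le C\sqrt\omega\|T\|_F$ w.o.p.\ for a fixed $m\times d$ matrix $T$. Let $V_r$ contain the top $r$ right singular vectors of $M$, and let $R=M-MV_rV_r^T$. For any orthogonal projection $\Pi$ of rank $r$ on $\R^m$, put $h=\|(I-\Pi)M\|_F$. Then $h\ge\|R\|_F$ and $(I-\Pi)M=(I-\Pi)MV_rV_r^T+R-\Pi R$. So w.o.p., simultaneously for all $\Pi$,
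\[
|\ip{\Delta}{(I-\Pi)M}|\le h\|\Delta V_r\|_F+|\ip{\Delta}{R}|+\sqrt r\|\Delta R^T\|_F\le Ch\sqrt{r\omega}\le\frac{h^2}4+Cr\omega .
\]

\emph{Conclusion.} Combining this with \eqref{eq:H},
\[
\Big|\tr\big((I-\Pi)\hat G_c\big)-\frac{m-r}{m}\sigma^2-h^2\Big|\le\frac{h^2}2+Cr\omega .
\]
The minimum of the trace over $\Pi$ is $\sum_{i>r}\eig_i(\hat G_c)$, and the minimum of $h^2$ is $e_r(c)$. Multiplying by $m/(m-r)\in[1,2]$ proves \eqref{eq:sandwich}, and (i) follows.

For (ii), subtract $\sigma^2$ from the penalized criterion. Its value at $(c_0,r_0)$ is less than $\kappa r_0(r_0+1)$. At a pair with $r>r_0$ it exceeds $\kappa r(r-1)\ge\kappa r_0(r_0+1)$. At any other pair it exceeds $e_r(c)/2\ge2\kappa r_0^2\ge\kappa r_0(r_0+1)$.

Finally, using $\hat\tau=|\Omega|/N$ replaces $\hat G_c$ by
\[
(\tau/\hat\tau)^2\big[\hat G_c+(\hat\tau/\tau-1)\,\tau\diag(ZZ^T)\big].
\]
The prefactor does not depend on $c$. W.o.p.\ $|\hat\tau/\tau-1|\le C\sqrt{\ell/(\tau N)}$, and $\tau\|Z\|_F^2\le C\nu^2$ by \eqref{eq:mgf}. The added matrix therefore has nuclear norm at most $C\omega$, which only changes $C_0$.\qed

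\section{Proof of Theorem~\ref{thm:gap}}

Put $\gamma=s^2\sqrt d$, so that $\rho_c=C_1\gamma\sqrt L$. We take $C_2\ge1$, and no constant $C$ below depends on $C_1$ or $C_2$. The assumptions give
\begin{equation}\label{eq:scales}
s^2\sqrt N\le\frac{\lambda^2}{C_2\mu^2},\qquad \tau^{-1/2}\le\frac{N^{1/4}}{\mu^2},\qquad \mu^2\ell^{10}\le\sqrt m\le N^{1/4},\qquad \gamma\le\frac{\lambda^2}{\ell^{10}} .
\end{equation}

\subsection{Reduction to independent copies}

Theorem~\ref{thm:res} gives $|\hat\sigma^2-\sigma^2|\le C_0\omega\le\ell\omega$ with probability at least $1-N^{-3}$. On this event $\sigma_0^2$ is a nonnegative multiple of $\ell\omega$ in $[\sigma^2-3\ell\omega,\sigma^2]$. There are at most four such numbers, and they are not random. It thus suffices to fix one of them and to show that Steps~2 and~3, run with this value, fail with probability at most $\alpha/8$. (This is Le Cam's discretization device.)

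Let $\eta^2=\sigma^2-\sigma_0^2\le3\ell\omega$. Write $\sigma E=\eta E'+\sigma_0E''$ with independent standard Gaussian matrices $E'$ and $E''$. The six matrices $E''+\sqrt6(U_k-\bar U)$ are jointly Gaussian and uncorrelated, with entries of variance $6$. The sets $\Omega_k$ are independent Bernoulli$(\tau_1)$ samples, and $\tau_1\ge\tau/6$. Put
\[
M_0=\cR_c[X],\qquad W=\eta N^{-1/2}\cR_c[E'],\qquad M=M_0+W,\qquad \Delta_k=Z_k-M .
\]
Given $E'$, the matrices $\Delta_1,\dots,\Delta_6$ are independent and identically distributed. Their entries are independent and centered, with variances $v_{ij}\le Cs^2(1+\cR_c[E']_{ij}^2)$. We write $\Delta$ for any one of them.

Let $R$ be $M_0$ minus a best rank-one approximation of $M_0$, and let $n_0=\lceil\ell\rceil$. W.o.p.\ $E'$ is such that
\begin{gather}
\|W\|_S\le\sqrt\gamma,\qquad |\ip{W}{T}|\le\sqrt\gamma\,\|T\|_F\ \text{ for }T\in\{M_0,R\},\qquad \|M\|_{\max}\le\frac{C\lambda\mu^2\ell^3}{\sqrt N},\label{eq:W}\\
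v_{ij}\le Cs^2\ell,\qquad \sum_{i\le m}v_{ij}\le Cs^2m,\qquad \sum_{i\in I,\,j\in J}v_{ij}\le Cs^2n_0^2\ \text{ if }|I|,|J|\le n_0 .\label{eq:V}
\end{gather}
To see \eqref{eq:W}, use the Gaussian bounds $\|\cR_c[E']\|_S\le3\sqrt d$, $|\ip{\cR_c[E']}{T}|\le\sqrt d\|T\|_F$ and $\|E'\|_{\max}\le C\sqrt\ell$. Then note that $9\eta^2/m\le27\gamma\ell^4/\sqrt m\le\gamma$ and $\eta^2\le3\lambda^2\ell^4$. The last two bounds in \eqref{eq:V} follow from chi-square tails: there are at most $N^{n_0}\le e^{n_0^2}$ submatrices of size $n_0\times n_0$, and each fails with probability at most $e^{-2n_0^2}$.

From now on we condition on an $E'$ with all these properties for every $c\in\cC$. Since also $\|M\|_{\max}\le C\nu\sqrt{\ell/N}$, Lemma~\ref{lem:ada} applies to $\Delta$.

\subsection{Flat vectors}

Call $x\in\R^m$, respectively $y\in\R^d$, \emph{$(\beta,k)$-flat} if
\[
\|x\|\le C\beta,\quad\|x\|_\infty\le C\beta\mu^2\ell^km^{-1/2},\qquad\text{respectively}\qquad
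\|y\|\le C\beta,\quad\|y\|_\infty\le C\beta\mu^2\ell^kN^{-1/4}.
\]
By \eqref{eq:W}, $\|M\|_S\le2\lambda$, and for all vectors $x$ and $y$,
\begin{equation}\label{eq:Mflat}
\|My\|_\infty\le C\lambda\mu^2\ell^3\|y\|/\sqrt m,\qquad \|M^Tx\|_\infty\le C\lambda\mu^2\ell^3\|x\|/\sqrt d .
\end{equation}
So $M$ and $M^T$ map vectors of norm at most $C\beta$ to $(\lambda\beta,3)$-flat vectors.

\begin{lem}\label{lem:flat}
Let $x\in\R^m$ be $(\beta,k)$-flat and $y\in\R^d$ be $(\beta',k')$-flat, both nonrandom, with $k,k'\le5$.
\begin{enumerate}
\item[(a)] If $k+k'\le8$ and $1\le t\le10\ell$, then $|x^T\Delta y|\le Cs\beta\beta'\sqrt t$ with probability at least $1-4e^{-t}$.
\item[(b)] W.o.p.\ $\Delta^Tx$ is $(s\sqrt d\,\beta,\,k+2)$-flat and $\Delta y$ is $(s\sqrt m\,\beta',\,k'+2)$-flat.
\item[(c)] If $T$ is nonrandom and $\|T\|_{\max}\le C\beta\lambda\mu^4\ell^6/\sqrt N$, then w.o.p.\ $|\ip{\Delta}{T}|\le C(\sqrt\gamma\,\|T\|_F+\beta\gamma)$.
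\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:scales}, the vectors $(x_i^2/(C\beta^2))_i$ and $(y_j^2/(C\beta'^2))_j$ lie in polytopes of the form $\{w:0\le w_i\le1/n_0,\ \sum_iw_i\le1\}$. The vertices are the vectors $n_0^{-1}1_I$ with $|I|\le n_0$. So the last bound in \eqref{eq:V} gives
\begin{equation}\label{eq:var}
\sum_{i,j}x_i^2y_j^2v_{ij}\le Cs^2\beta^2\beta'^2 .
\end{equation}

(a) Apply Lemma~\ref{lem:ada} to $\{xy^T\}$. Its first two terms are controlled by \eqref{eq:var}. The third is at most $Cs\beta\beta'\mu^2\ell^{k+k'+2}/\sqrt m\le Cs\beta\beta'$.

(b) Apply Lemma~\ref{lem:ada} to the sets $\{xw^T\}$ and $\{wy^T\}$, where $w$ ranges over the unit ball, and use $v_{ij}\le Cs^2\ell$. The last two terms of the lemma are at most
\[
Cs\sqrt d\,\beta\,\ell^{k+2}N^{-1/4}\quad\text{for }\Delta^Tx,\qquad\qquad Cs\beta'\ell^{k'+2}\quad\text{for }\Delta y .
\]
We have $\E\|\Delta y\|^2\le Cs^2m\beta'^2$ by \eqref{eq:V}. We also have $\E\|\Delta^Tx\|^2\le Cs^2d\beta^2$, by \eqref{eq:var} applied to the all-ones vector, which is $(\sqrt d,0)$-flat. This proves the Euclidean bounds. The two displayed quantities also bound all coordinates of $\Delta^Tx$ and $\Delta y$. For this, take $w$ to be a single coordinate vector and use a union bound; Lemma~\ref{lem:ada} holds equally with $t=11\ell$, after a change of $C$.

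(c) Lemma~\ref{lem:ada} gives the bound $Cs\ell\|T\|_F+Cs\beta\lambda\mu^4\ell^8/\sqrt{\tau N}$. Now $s\ell\le\sqrt\gamma$, $\lambda\mu^2/\sqrt{\tau N}\le s$ and $\mu^2\ell^8\le\sqrt d$.
\end{proof}

\subsection{The initial vector}

Since $uu^T\preceq\hat V$, under every configuration we have $\|u\|\le1$ and $\|u\|_\infty\le\mu/\sqrt m$. In particular $u$ is $(1,0)$-flat.

\begin{lem}\label{lem:init}
Let $c=c_0$ and write $M_0=\lambda u_*v_*^T$ with unit vectors $u_*,v_*$. If $C_2$ is large enough, then w.o.p.\ $\ip{u}{u_*}^2\ge1/2$.
\end{lem}

\begin{proof}
Let $\mathcal W\subset\R^d$ be a nonrandom set on which $\|w\|\le\beta$ and $\|w\|_\infty\le\beta_\infty$. Let $\epsilon$ be uniform on $\{\pm1\}^m$. By \eqref{eq:V}, $\E\|\Delta w\|_1\le Csm\beta$ for each $w\in\mathcal W$. Symmetrization and contraction over the independent rows of $\Delta$ give
\[
\E\sup_{w\in\mathcal W}\|\Delta w\|_1\le Csm\beta+2\E\sup_{w\in\mathcal W}\epsilon^T\Delta w .
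\]
For sign vectors $x$ we have $\Var(x^T\Delta w)\le Cs^2m\beta^2$. Lemma~\ref{lem:ada} then shows that w.o.p.
\begin{equation}\label{eq:l1}
\sup_{w\in\mathcal W}\|\Delta w\|_1\le Csm\beta+4\E\sup_{w\in\mathcal W}\epsilon^T\Delta w+Cs\ell^2N^{1/4}\beta_\infty .
\end{equation}

First let $\mathcal W$ be the unit ball. Since $\E\|\Delta^T\epsilon\|\le Cs\sqrt N$, we get $\max_{x\in\{\pm1\}^m}\|\Delta^Tx\|\le Cs\sqrt N$. Lemma~\ref{lem:ada} also bounds every column norm of $\Delta$ by $Cs\ell^2N^{1/4}$. Recall that $\|W\|_S\le sd^{1/4}$. So both $D=W$ and $D=W+\Delta_6$ satisfy
\[
\|D\|_F\le\max_{x\in\{\pm1\}^m}\|D^Tx\|\le Cs\sqrt N,\qquad \max_{x\in\{\pm1\}^m}\|D^Tx\|_\infty\le Cs\ell^2N^{1/4}\sqrt m ,
\]
where the first inequality holds because $\|D\|_F^2=\E\|D^T\epsilon\|^2$.

Next take $\mathcal W=\{D^Tx:x\in\{\pm1\}^m\}$, for the pairs $(\Delta,D)=(\Delta_6,W)$ and $(\Delta_5,W+\Delta_6)$. In the second case condition on $\Delta_6$. By \eqref{eq:V},
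\[
\E\sup_{w\in\mathcal W}\epsilon^T\Delta w=\E\|D\Delta^T\epsilon\|_1\le Cs\sqrt m\sum_i\|D_{i\cdot}\|\le Csm\|D\|_F .
\]
Since $\ell^4\le\sqrt m$, \eqref{eq:l1} gives $\max_{x,x'\in\{\pm1\}^m}x^T\Delta D^Tx'\le Cs^2m\sqrt N$. Every $V\in\mathcal V$ is the Gram matrix of vectors of norm at most $\mu/\sqrt m$. Grothendieck's inequality therefore gives $|\ip{V}{\Delta D^T}|\le C\mu^2s^2\sqrt N$.

Now expand
\[
Z_5Z_6^T-M_0M_0^T=(MM^T-M_0M_0^T)+\Delta_5M_0^T+M_0\Delta_6^T+\Delta_5(W+\Delta_6)^T+W\Delta_6^T .
\]
The first term has spectral norm at most $3\lambda\sqrt\gamma$. The next two have spectral norm $\lambda\|\Delta v_*\|\le C\lambda s\sqrt m$, by Lemma~\ref{lem:flat}(b). By \eqref{eq:scales},
\[
\sup_{V\in\mathcal V}|\ip{V}{Z_5Z_6^T-M_0M_0^T}|\le C\big(\lambda\sqrt\gamma+\lambda sN^{1/4}+\mu^2s^2\sqrt N\big)\le\lambda^2/8 .
\]
As $u_*u_*^T\in\mathcal V$, optimality gives $u_*^T\hat Vu_*\ge3/4$. Then $\hat V-uu^T$ is positive semidefinite with trace at most $1/4$, and the claim follows.
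\end{proof}

\subsection{Expansion of the numerator and denominator}

Fix any $c\in\cC$. Condition on $\Delta_5$ and $\Delta_6$, so that $u$ is fixed, and take $t=L+6$. Whenever Lemma~\ref{lem:flat} is applied to some $\Delta_k$, the vectors or matrices involved depend only on the other copies, on which we condition. Define
\[
y=M^Tu,\qquad a=\|y\|^2\le4\lambda^2,\qquad \xi=\Delta_1^Tu,\qquad \xi'=\Delta_2^Tu,
\]
\[
z=M\xi+\Delta_3y+\Delta_3\xi,\qquad z'=M\xi'+\Delta_4y+\Delta_4\xi' .
\]
Then $\hat a=\ip{y+\xi}{y+\xi'}$ and $\hat b=\ip{My+z}{My+z'}$.

The vector $y$ is $(\lambda,3)$-flat and $My$ is $(\lambda^2,3)$-flat. By Lemma~\ref{lem:flat}(b), $\xi$ and $\xi'$ are $(s\sqrt d,2)$-flat, $\Delta_3y$ is $(\lambda s\sqrt m,5)$-flat, and $\Delta_3\xi$ is $(s^2\sqrt N,4)$-flat. By \eqref{eq:scales} and \eqref{eq:W}, each row of $M$ is $(\lambda/\ell,0)$-flat. Applying part (a) with parameter $10\ell$ to $(M\xi)_i=u^T\Delta_1M_{i\cdot}^T$ gives $\|M\xi\|_\infty\le C\lambda s$. Since $sN^{1/4}\le\lambda$, we conclude that
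\[
z\text{ is }(\lambda sN^{1/4},5)\text{-flat},\qquad\text{where}\quad \lambda sN^{1/4}\le\lambda^2\wedge\lambda s\sqrt d .
\]

We now use Lemma~\ref{lem:flat}(a) six times with parameter $t$. It gives $|\ip{\xi}{\xi'}|=|u^T\Delta_1\xi'|\le C\gamma\sqrt L$. It also bounds each of
\[
(My)^T\Delta_3\xi,\qquad (My)^T\Delta_4\xi',\qquad u^T\Delta_2(M^Tz),\qquad z^T\Delta_4y,\qquad z^T\Delta_4\xi'
\]
in absolute value by $C\lambda^2\gamma\sqrt L$. The last three add up to $\ip{z}{z'}$. Over all $c$, these six bounds fail with probability at most $24|\cC|e^{-t}<\alpha/16$. Every other event in the proof holds w.o.p., so the total failure probability is at most $\alpha/8$, as required. We obtain
\begin{align}
\hat a&=a+y^T(\xi+\xi')+O(\gamma\sqrt L),\label{eq:a}\\
\hat b&=\|My\|^2+(M^TMy)^T(\xi+\xi')+\ip{\Delta_3+\Delta_4}{Myy^T}+O(\lambda^2\gamma\sqrt L).\label{eq:b}
\end{align}

\subsection{Cancellation of the linear terms}

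Define
\[
\theta_0=\lambda^2+2\ip{W}{M_0},\qquad \theta=\theta_0+\ip{\Delta_3+\Delta_4}{M_0}.
\]
Rearrangement preserves inner products, so \emph{$\theta$ does not depend on $c$}. By \eqref{eq:W} and Lemma~\ref{lem:flat}(c), $|\theta-\lambda^2|\le C\lambda\sqrt\gamma$. In particular $\lambda^2/2\le\theta\le2\lambda^2$.

Write $y=\sqrt a\,w$ with $\|w\|=1$, and put
\[
h^2=\|M_0-M_0ww^T\|_F^2=\lambda^2-\|M_0w\|^2\ \ge\ \|R\|_F^2=e_1(c).
\]
From \eqref{eq:a} and \eqref{eq:b},
\begin{equation}\label{eq:key}
\hat b-\theta\hat a=a\big(\|Mw\|^2-\theta_0\big)+\ip{\Delta_1+\Delta_2}{T_1}+\ip{\Delta_3+\Delta_4}{T_2}+O(\lambda^2\gamma\sqrt L),
\end{equation}
where $T_1=uy^T(M^TM-\theta I)$ and $T_2=Myy^T-aM_0$.

For the first term of \eqref{eq:key},
\[
\|Mw\|^2-\theta_0=-h^2-2\ip{W}{M_0-M_0ww^T}+\|Ww\|^2=-h^2+O(h\sqrt\gamma+\gamma).
\]
Here we used \eqref{eq:W} and the fact that $M_0-M_0ww^T-R$ has rank at most two and Frobenius norm at most $2h$.

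For the other two terms, $0\preceq\lambda^2I-M_0^TM_0\preceq\lambda^2I$ implies $\|(\lambda^2I-M_0^TM_0)w\|\le\lambda h$. Therefore
\[
\|T_1\|_F\le C\lambda\sqrt a\,(h+\sqrt\gamma),\qquad \|T_2\|_F=a\|Mww^T-M_0\|_F\le a(h+\sqrt\gamma).
\]
By \eqref{eq:Mflat}, both matrices satisfy the hypothesis of Lemma~\ref{lem:flat}(c) with $\beta=\lambda^2$. The matrix $T_1$ does not depend on $\Delta_1,\Delta_2$, and $T_2$ does not depend on $\Delta_3,\Delta_4$. Since $a\le4\lambda^2$, \eqref{eq:key} becomes
\[
\hat b-\theta\hat a=-ah^2+O\big(\lambda h\sqrt{a\gamma}+\lambda^2\gamma\sqrt L\big).
\]
Likewise, Lemma~\ref{lem:flat}(c) with $T=uy^T$ and $\beta=1$ turns \eqref{eq:a} into $\hat a=a+O(\sqrt{a\gamma}+\gamma\sqrt L)$.

Write $\rho=\rho_c$. If $C_1$ is large enough, then $\gamma\le\rho/4$, and the arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:final}
|\hat b-\theta\hat a+ah^2|\le\tfrac12ah^2+\tfrac14\lambda^2\rho,\qquad \tfrac12(a+\rho)\le\hat a+\rho\le\tfrac32(a+\rho).
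\end{equation}

\subsection{Conclusion of the proof}

We have $F(c)-\theta=(\hat b-\theta\hat a-\theta\rho)/(\hat a+\rho)$. By \eqref{eq:final} and $e_1(c)\le h^2\le\lambda^2$, the numerator is at most
\[
-\tfrac12ah^2-\tfrac14\lambda^2\rho\le-\tfrac14e_1(c)(a+\rho).
\]
Hence $F(c)\le\theta-e_1(c)/6$.

For $c=c_0$ we have $y=\lambda\ip{u}{u_*}v_*+W^Tu$. Lemma~\ref{lem:init} gives $\sqrt a\ge\lambda/\sqrt2-\sqrt\gamma\ge\lambda/2$. Also
\[
ah^2=\lambda^2\big(\|y\|^2-\ip{y}{v_*}^2\big)\le\lambda^2\|W^Tu\|^2\le\lambda^2\rho/4 .
\]
So the numerator is at least $-3\lambda^2\rho$ and the denominator is at least $\lambda^2/8$. Hence $F(c_0)\ge\theta-24\rho_{c_0}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

For each $c=(p,q)\in\cB$ we draw $X=\lambda_0N^{-1/2}\tilde A\otimes\tilde B$, with $\tilde A$ of size $p\times q$. The prior depends on which inequality in \eqref{eq:lower} holds.
\begin{itemize}
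\item \emph{Prior I} (first inequality). The entries of $\tilde A$ and $\tilde B$ are independent uniform signs. Set $t=1$.
\item \emph{Prior II} (second inequality). All entries of $\tilde A$ equal one. Those of $\tilde B$ are independent and uniform on $\{1-t,1+t\}$, with $t=15\psi_0\le1/2$.
\end{itemize}
The norm and incoherence conditions of $\Theta(\lambda_0,\psi_0)$ always hold. We first check the gap.

\begin{lem}\label{lem:prior}
Under either prior, $\psi^2\ge t^2/210\ge\psi_0^2$ with probability at least $1-N^{-1}$.
\end{lem}

\begin{proof}
Condition on $\tilde A$. Fix $c_1=(p_1,q_1)\in\cC\setminus\{c\}$. Let $M$ be $\cR_{c_1}[\tilde A\otimes\tilde B]$, transposed if necessary so that its rows correspond to blocks. Consider the mean squared $2\times2$ minor
\[
\Gamma=\frac1{N^2}\sum_{i,k,j,l}(M_{ij}M_{kl}-M_{il}M_{kj})^2=\frac2{N^2}\big(\|M\|_F^4-\|MM^T\|_F^2\big).
\]
Since $\|MM^T\|_F\ge\|M\|_S^2$ and $\|M\|_F^2\le9N/4$,
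\begin{equation}\label{eq:Gamma}
\Gamma\le21\big(1-\|M\|_S^2/\|M\|_F^2\big).
\end{equation}

Each entry of $M$ involves one entry of $\tilde B$, whose index we call its label. Draw $i,k,j,l$ independently and uniformly. Let $\pi_1,\pi_2,\pi_3$ be the probabilities that $M_{ij}$ has the same label as $M_{il}$, $M_{kj}$, $M_{kl}$, respectively. Clearly $\pi_3=1/(p^*q^*)\le1/64$.

The entries $M_{ij}$ and $M_{il}$ lie in the same $p_1^*\times q_1^*$ block. If $p_1^*>p^*$, then $\pi_1\le\lceil p_1^*/p^*\rceil/p_1^*\le2/p^*\le1/4$. The same holds if $q_1^*>q^*$. Otherwise $\pi_1=1/(p_1^*q_1^*)$.

The origin of a random block, reduced modulo $(p^*,q^*)$, is uniform on a subgroup. This gives
\[
\pi_2=\frac{\gcd(p^*,p_1^*)\,\gcd(q^*,q_1^*)}{p^*q^*}.
\]
If $\pi_2=1$, then $p_1\mid p$ and $q_1\mid q$. This forces $p_1q_1\le pq/2<m_*$, contradicting $c_1\in\cC$. Hence $\pi_2\le\min\{1/2,\ p_1^*q_1^*/64\}$. Treating $p_1^*q_1^*\ge4$ and $p_1^*q_1^*\in\{2,3\}$ separately, we find $\pi_1+\pi_2\le3/4$.

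So with probability at least $1/5$ the label of $M_{ij}$ differs from the other three. For such indices the minor has conditional variance $t^2M_{kl}^2$ given the other entries of $\tilde B$, and $\E M_{kl}^2\ge1$. Thus $\E\Gamma\ge t^2/5$.

Every squared minor is at most $Ct^2$, and one entry of $\tilde B$ affects at most a fraction $4/(p^*q^*)$ of them. By McDiarmid's inequality, $\Gamma\ge t^2/10$ except with probability $\exp(-p^*q^*/C)$. Since $p^*q^*>N/(2m_*)\ge\sqrt N/2$, a union bound over $c_1$ and \eqref{eq:Gamma} finish the proof.
\end{proof}

Let $\mathbb P_c$ be the law of the data when $X$ is drawn from the prior for $c$. Under either prior, the entry with index $e$ is $X_e=x_0+\lambda_0tN^{-1/2}\epsilon_e$, where $\epsilon_e$ is a sign and $x_0$ does not depend on $c$ or $e$. Let $f_\pm$ be the law of $Y_e$ given $\epsilon_e=\pm1$. Put $\bar f=(f_++f_-)/2$, and write $df_\pm/d\bar f=1\pm g$. Then $\int g\,d\bar f=0$, and
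\begin{equation}\label{eq:zeta}
\zeta:=\int g^2\,d\bar f=\int g\,df_+\le1\wedge\frac{\lambda_0^2t^2}{\sigma^2}.
\end{equation}
Indeed $|g|\le1$. If $\sigma>0$, put $b=\lambda_0t/\sigma$ and let $G$ be standard normal. Then $\int g\,df_+=\E\tanh(b^2+bG)\le b^2$, because $\tanh$ is odd and $1$-Lipschitz.

Let $\mathbb Q$ be the law under which $\Omega$ is sampled as before and the observed values are independent draws from $\bar f$. It does not depend on $c$. If $\epsilon'$ is an independent copy of the sign array, then
\[
J_c:=\E_{\mathbb Q}\Big(\frac{d\mathbb P_c}{d\mathbb Q}\Big)^2=\E\prod_e(1+\tau\zeta\epsilon_e\epsilon_e')\le\E\exp\Big(\tau\zeta\sum_e\epsilon_e\epsilon_e'\Big).
\]
Let $\Sigma_1$ and $\Sigma_2$ be independent sums of $pq$ and $p^*q^*$ uniform signs, respectively.

Under Prior I, $\sum_e\epsilon_e\epsilon_e'$ is distributed as $\Sigma_1\Sigma_2$. By \eqref{eq:lower} and \eqref{eq:zeta}, $\tau\zeta\sqrt N\le1/2$. Since sums of signs are sub-Gaussian,
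\[
J_c\le\E\exp\big(\tau^2\zeta^2p^*q^*\Sigma_1^2/2\big)\le(1-\tau^2\zeta^2N)^{-1/2}\le\sqrt2\le|\cB|^{1/2}.
\]
Under Prior II, the sum is distributed as $pq\,\Sigma_2$, and $\zeta\le225\lambda_0^2\psi_0^2/\sigma^2$. Since $pq<2m_*$ and $(225/320)^2<1/2$, \eqref{eq:lower} gives
\[
J_c\le\exp\big(\tau^2\zeta^2pq\,N/2\big)\le\exp\big(\tau^2\zeta^2m_*N\big)\le|\cB|^{1/2}.
\]

For any selector $\tilde c$, two applications of the Cauchy--Schwarz inequality yield
\[
\frac1{|\cB|}\sum_{c\in\cB}\mathbb P_c(\tilde c=c)\le\frac1{|\cB|}\sum_{c\in\cB}\sqrt{J_c\,\mathbb Q(\tilde c=c)}\le|\cB|^{-1/4}.
\]
By Lemma~\ref{lem:prior}, the left side is at least the infimum of the success probability over $\Theta(\lambda_0,\psi_0)$ intersected with the finite supports of the priors, minus $N^{-1}$. This proves the theorem.\qed

\end{document}
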